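\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Second-Moment Proof of Bounded Difference Concentration
for Infinitely Exchangeable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the concentration theorem of Lin, Frei and
de la Pe\~na: a function of an infinitely exchangeable sequence with bounded
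differences $c_1,\dots,c_n$ and mixture proxy $\sigma_{\mathrm{mix}}^2$ is
subgaussian with proxy $\frac14\sum_i c_i^2+\sigma_{\mathrm{mix}}^2$. The
original proof quotes McDiarmid's moment bound, which rests on Hoeffding's
lemma. We use neither. A quadratic inequality compares the moment generating
function at $2\lambda$ with its square at $\lambda$, and repeated halving of
$\lambda$ gives the theorem with its sharp constant. The argument involves no
differentiation, no change of measure and no martingale differences. Its two
numerical inputs are $2u-1\le u^2$ and $\cosh h\le e^{h^2/2}$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} bounded differences, exchangeability, Kantorovich
inequality, subgaussian concentration, elementary proof

\medskip
\noindent\textbf{AMS 2020 Subject Classifications:} Primary 60E15; Secondary
60G09, 26D15.

\tableofcontents

\section{Introduction}\label{sec:intro}

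A statistic that depends only mildly on each of many independent observations
stays close to its mean \citep{hoeffding,mcdiarmid}. When the observations are
infinitely exchangeable, the de Finetti directing measure $\Theta$ supplies a
second source of randomness. \citet[Theorem~4.2]{lin} showed that the variance
proxies of the two sources add. If $f$ has bounded differences $c_1,\dots,c_n$
and $\E[f\mid\Theta]-\E f$ has subgaussian proxy $\sigma_{\mathrm{mix}}^2$, then
\[
  \E e^{\lambda(f-\E f)}
  \le \exp\!\left(\frac{\lambda^2(v+\sigma_{\mathrm{mix}}^2)}{2}\right),
  \qquad v=\frac14\sum_{i=1}^n c_i^2 .
\]
They used this to assess the uncertainty of language-model benchmark scores.

Their proof conditions on $\Theta$ and quotes McDiarmid's moment bound, so
nearly all of the work lies in the quoted result. That result is usually proved
by splitting $f$ into centered martingale differences, bounding their
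conditional ranges, and applying Hoeffding's lemma to each. The lemma in turn
needs a second-derivative analysis of a cumulant generating function. The
familiar way to avoid the lemma is to use only the fair-coin inequality
$\cosh h\le e^{h^2/2}$, as in \citet{azuma}, but this gives $4v$ in place
of $v$.

In this paper, we show that the fair-coin inequality suffices for the sharp
constant, provided that nothing is centered at its mean. Let $M$ be the moment
generating function of $f$ given $\Theta$. We compare the first two moments of
$e^{\lambda f}$ and find that
\[
  \underbrace{M(2\lambda)}_{\text{second moment}}
  \;\le\; e^{\lambda^2v}
  \underbrace{M(\lambda)^2}_{\text{squared first moment}} .
\]
This is a quadratic statement, and it follows by completing a square. Every
normal law of variance $v$ satisfies it with equality, so iterating it along
$\lambda/2,\lambda/4,\dots$ returns exactly the Gaussian bound. The mean of $f$
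appears only in the limit.

The complete argument consists of Proposition~\ref{prop:reverse} and the proof of
Theorem~\ref{thm:main}. It quotes no concentration result.
Section~\ref{sec:comparison} compares it with the earlier proofs, and
Section~\ref{sec:zero-sum} recovers the bound used for benchmark subsampling.

\section{Related Work}\label{sec:related}

Concentration under exchangeability has been studied mostly for linear
statistics. \citet{hoeffding} and \citet{serfling} treated sampling without
replacement. \citet{barber} bounded weighted sums of $N$ exchangeable variables,
with the independent proxy inflated by a factor $1+O(\log N/N)$, and
\citet{lee} lowered this factor to $1+O(1/N)$. For infinite sequences,
\citet{gottschling} applied Hoeffding's inequality within each de Finetti
component. \citet{lin} handled general bounded-difference functions. The theorem
proved here is theirs, and so is the last step of our proof, which averages over
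$\Theta$.

For independent variables, the martingale proof is due to \citet{mcdiarmid}.
\citet{ying} rewrites it in terms of successive integrations, and we likewise
integrate out one coordinate at a time. The entropy and transportation methods
also reach the sharp constant. Their standard forms use, respectively,
subadditivity of entropy with Hoeffding's lemma and Herbst's argument, and
Marton's coupling with Pinsker's inequality; see \citet[Chapters~6 and~8]{blm}.

Both of our ingredients are classical. Proposition~\ref{prop:reverse} is a form
of the inequality of \citet{kantorovich}, also known as the P\'olya--Szeg\H{o} or
Cassels reverse of the Cauchy--Schwarz inequality. Its proof by rescaling and
bounding $g+1/g$ is standard; compare \citet{ptak}. Repeated halving of
$\lambda$ is the device of \citet{aida}, which is the closest earlier argument to
ours; see also \citet{bobkov} and \citet[Section~3.6]{blm}. There a Poincar\'e or
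Efron--Stein inequality gives a recursion of the form
\[
  (1-a\lambda^2)\,M(2\lambda)\le M(\lambda)^2 .
\]
It is vacuous for large $\lambda$, so it yields only exponential tails. Our
observation is that Kantorovich's inequality multiplies across coordinates and
gives a recursion that holds for every $\lambda$ and has the exact Gaussian
constant. We are not aware of an earlier proof along these lines.

\section{Setup}\label{sec:setup}

\paragraph{Exchangeability.}
Let $(X_i)_{i\ge1}$ take values in a standard Borel space $\mathcal X$, and
suppose that its law is unchanged by finite permutations of the indices. A
\emph{directing measure} is a random probability measure $\Theta$ on
$\mathcal X$ such that
\begin{equation}\label{eq:directing}
  \E[\varphi(X_1,\dots,X_n)\mid\Theta]=\int\varphi\,d\Theta^n
  \qquad\text{almost surely}
\end{equation}
for all $n$ and all bounded measurable $\varphi$, where $\Theta^n$ is the product
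measure. One always exists \citep{definetti,hewitt}. The main theorem names
$\Theta$ in its hypotheses, and the proof uses only \eqref{eq:directing}.

\paragraph{Bounded differences.}
A measurable $f:\mathcal X^n\to\R$ has \emph{bounded differences}
$c_1,\dots,c_n$ if altering its $i$th argument alone moves its value by at most
$c_i$. Such an $f$ is bounded, since any two of its values differ by at most
$\sum_i c_i$. Inside $\E$ and $\Pbb$ we abbreviate $f(X_1,\dots,X_n)$ to $f$.

\paragraph{Bounded ratios.}
Exponentiation turns bounded differences into bounded ratios, for which we need
one fact.

\begin{proposition}[Reverse Cauchy--Schwarz inequality \citep{kantorovich}]
\label{prop:reverse}
Let $\theta$ be a probability measure on $\mathcal X$. If
$g:\mathcal X\to(0,\infty)$ is measurable and $g(x)\le e^{c}g(y)$ for all $x,y$,
then
\[
  \int g^2\,d\theta\le e^{c^2/4}\Bigl(\int g\,d\theta\Bigr)^2 .
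\]
\end{proposition}

\begin{proof}
Rescale $g$ so that $\inf g=e^{-c/2}$. Then $g\le e^{c/2}$, and
\[
  g+1/g\le 2\cosh(c/2)\le 2e^{c^2/8},
\]
where the second inequality compares power series using $(2k)!\ge2^kk!$.
Multiply by $g$, integrate, and use $2u-1\le u^2$:
\[
  \int g^2\,d\theta
  \le 2e^{c^2/8}\int g\,d\theta-1
  \le\Bigl(e^{c^2/8}\int g\,d\theta\Bigr)^2 . \qedhere
\]
\end{proof}

\section{The bounded-difference inequality from second moments}\label{sec:main}

Write $U_f=\E[f\mid\Theta]-\E f$ for the part of the deviation that is due to
the directing measure.

\begin{definition}[Subgaussian proxy]
A random variable $U$ has \emph{subgaussian proxy} $\sigma^2$ if
$\E e^{\lambda U}\le e^{\lambda^2\sigma^2/2}$ for every $\lambda\in\R$.
\end{definition}

\begin{theorem}[Exchangeable bounded differences \citep{lin}]\label{thm:main}
Suppose that $\Theta$ directs the infinitely exchangeable sequence
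$(X_i)_{i\ge1}$, that $f$ has bounded differences $c_1,\dots,c_n$, and that
$U_f$ has subgaussian proxy $\sigma_{\mathrm{mix}}^2$. Put
\[
  v=\frac14\sum_{i=1}^n c_i^2,
  \qquad
  \sigma_{\mathrm{eff}}^2=v+\sigma_{\mathrm{mix}}^2 .
\]
Then, for every $\lambda\in\R$ and $t>0$,
\[
  \E e^{\lambda(f-\E f)}
  \le\exp\!\left(\frac{\lambda^2\sigma_{\mathrm{eff}}^2}{2}\right),
  \qquad
  \Pbb\{|f-\E f|\ge t\}
  \le2\exp\!\left(-\frac{t^2}{2\sigma_{\mathrm{eff}}^2}\right).
\]
The last bound is read as $0$ when $\sigma_{\mathrm{eff}}=0$.
\end{theorem}

\begin{proof}
Fix a probability measure $\theta$ on $\mathcal X$, and let
$M(\lambda)=\int e^{\lambda f}\,d\theta^n$.

\emph{Second moment.} For $0\le k\le n$, set
\[
  g_k(x_1,\dots,x_k)
  =\int e^{\lambda f(x_1,\dots,x_n)}\,\theta(dx_{k+1})\cdots\theta(dx_n),
\]
so that $g_n=e^{\lambda f}$ and $g_0=M(\lambda)$. For $k\ge1$, altering $x_k$
multiplies the integrand, and hence $g_k$, by at most $e^{|\lambda|c_k}$.
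Proposition~\ref{prop:reverse} in the variable $x_k$ therefore gives
$\int g_k^2\,\theta(dx_k)\le e^{\lambda^2c_k^2/4}g_{k-1}^2$. Integrating $g_n^2$
over $x_n,\dots,x_1$ in turn, we obtain
\begin{equation}\label{eq:doubling}
  M(2\lambda)\le e^{\lambda^2v}M(\lambda)^2
  \qquad\text{for all }\lambda\in\R.
\end{equation}

\emph{Halving.} Apply \eqref{eq:doubling} at $\lambda/2,\lambda/4,\dots$. For
every power of two $m$,
\[
  M(\lambda)
  \le e^{\lambda^2v/4}M(\lambda/2)^2
  \le e^{\lambda^2v(1/4+1/8)}M(\lambda/4)^4
  \le\dots\le e^{\lambda^2v/2}M(\lambda/m)^m .
\]
Since $f$ is bounded, $M(\lambda/m)=1+\frac\lambda m\int f\,d\theta^n+O(m^{-2})$.
Letting $m\to\infty$ gives
\begin{equation}\label{eq:product}
  \int e^{\lambda f}\,d\theta^n
  \le e^{\lambda^2v/2}\exp\Bigl(\lambda\int f\,d\theta^n\Bigr).
\end{equation}

\emph{Averaging.} As \eqref{eq:product} holds for every $\theta$, we may put
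$\theta=\Theta$, multiply by $e^{-\lambda\E f}$ and take expectations. By
\eqref{eq:directing},
\[
  \E e^{\lambda(f-\E f)}
  \le e^{\lambda^2v/2}\,\E e^{\lambda U_f}
  \le e^{\lambda^2\sigma_{\mathrm{eff}}^2/2}.
\]
For $\lambda>0$, Markov's inequality at $\pm\lambda$ now bounds
$\Pbb\{|f-\E f|\ge t\}$ by $2e^{-\lambda t+\lambda^2\sigma_{\mathrm{eff}}^2/2}$.
Take $\lambda=t/\sigma_{\mathrm{eff}}^2$, or let $\lambda\to\infty$ if
$\sigma_{\mathrm{eff}}=0$.
\end{proof}

\begin{example}[Tightness of the recursion]\label{ex:tight}
Let $\theta$ be uniform on $\mathcal X=\{-1,1\}$ and let
$f(x)=n^{-1/2}\sum_i x_i$. Then $c_i=2/\sqrt n$, $v=1$, and
\[
  M(\lambda)=\cosh^n(\lambda/\sqrt n)\longrightarrow e^{\lambda^2/2}
  \qquad(n\to\infty).
\]
Both \eqref{eq:doubling} and \eqref{eq:product} become equalities in the limit.
The factor $\frac14$ in $v$ therefore cannot be lowered in either of them.
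\end{example}

\begin{remark}[Why the fair coin is enough]
A variable with range $c$ lies within $c/2$ of its midpoint, but it can be almost
$c$ away from its mean. Martingale differences are centered at the mean, which is
why the bound on $\cosh$ loses a factor of four when it is applied to them.
Proposition~\ref{prop:reverse} is invariant under scaling, so $\log g$ can be
centered at its midpoint at no cost.
\end{remark}

\subsection{Connection to prior proofs}\label{sec:comparison}

We compare complete arguments, since quoting McDiarmid's moment bound amounts to
assuming \eqref{eq:product}. The simplest earlier complete argument known to us
is the martingale proof, combined with the proof of Hoeffding's lemma by
exponential tilting \citep[Lemma~2.2]{blm}. One forms the centered increments of
$f$ and bounds their conditional ranges. For each increment, one differentiates
the cumulant generating function twice under the integral sign, recognizes the
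result as a variance under a tilted law, bounds that variance by the range, and
integrates twice. Hoeffding's original proof of the lemma instead reduces to a
coin of arbitrary bias and differentiates twice there.

Table~\ref{tab:comparison} lists the ingredients of each route. In our proof the
analysis of tilted laws or biased coins is replaced by $2u-1\le u^2$ and the
fair-coin inequality. The latter is the case $n=1$ of Example~\ref{ex:tight}, so
every proof of the theorem must establish at least that much.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the standard routes to a bound of the form
\eqref{eq:product}.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Route & One coordinate & Remaining steps & Proxy\\
\midrule
Azuma & convexity, fair coin & martingale differences & $4v$\\
McDiarmid & Hoeffding's lemma & martingale differences & $v$\\
Entropy & Hoeffding's lemma & subadditivity, Herbst's argument & $v$\\
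Transportation & Pinsker's inequality & coupling, chain rule, duality & $v$\\
This paper & $2u-1\le u^2$, fair coin & Fubini, halving & $v$\\
\bottomrule
\end{tabular}
\end{table}

We keep the pass through the coordinates. Indeed, $(g_k)$ could be called the
Doob martingale of $e^{\lambda f}$, although we need only its definition as an
iterated integral. The one added step is the halving, which uses a geometric
series and the limit $(1+x/m)^m\to e^x$. Against a terse write-up of the tilting
proof, the saving is thus in the tools required more than in the number of lines.

\section{Zero-sum contrasts and the subsample-vs-full bound}\label{sec:zero-sum}

The mixture-free bounds of \citet[Section~5]{lin} follow by their cancellation
argument, which we include for completeness.

\begin{corollary}[Zero-sum contrasts \citep{lin}]
Let $(X_i)_{i\ge1}$ be infinitely exchangeable with values in an interval of
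length $R>0$. If $w\in\R^N$ is nonzero and $\sum_iw_i=0$, then for $t>0$,
\[
  \Pbb\Bigl\{\Bigl|\sum_{i=1}^Nw_iX_i\Bigr|\ge t\Bigr\}
  \le2\exp\!\left(-\frac{2t^2}{R^2\sum_iw_i^2}\right).
\]
In particular, with $\bar X_k=k^{-1}\sum_{i\le k}X_i$ and $1\le n<N$,
\[
  \Pbb\{|\bar X_n-\bar X_N|\ge t\}
  \le2\exp\!\left(-\frac{2t^2nN}{R^2(N-n)}\right).
\]
\end{corollary}

\begin{proof}
The function $f(x)=\sum_iw_ix_i$ has bounded differences $R|w_i|$. By
\eqref{eq:directing}, $\E[f\mid\Theta]=(\sum_iw_i)\int x\,\Theta(dx)=0$, so
Theorem~\ref{thm:main} applies with $\E f=0$ and $\sigma_{\mathrm{mix}}^2=0$. For
the second bound, take $w_i=n^{-1}\mathbf 1\{i\le n\}-N^{-1}$, for which
$\sum_iw_i^2=n^{-1}-N^{-1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the theorem of \citet{lin}, with its original hypotheses and constants,
from the second-moment estimate
\[
  M(2\lambda)\le e^{\lambda^2v}M(\lambda)^2 .
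\]
The estimate comes from completing a square in each coordinate, and halving
converts it into the Gaussian bound. The proof of \eqref{eq:product} is unchanged
if each coordinate has its own law. It therefore also gives McDiarmid's
inequality and, for $n=1$, Hoeffding's lemma.

The argument concerns only the sampling term $v$. The proxy
$\sigma_{\mathrm{mix}}^2$ remains a hypothesis, and we have not addressed how to
estimate it from benchmark data.

\end{document}
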